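# Polynomial-Time Regularized Unbalanced Optimal Transport to Empirical Snapshots with Bounded Growth Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized unbalanced optimal transport (RUOT) reconstructs cell populations that move, diffuse and grow between two snapshots. Without noise, the problem splits into travelling Diracs. With noise and a general growth penalty, existing solvers use a grid, train networks without a guarantee, or solve a substitute problem. We prove that RUOT can be solved in randomized polynomial time in every dimension, for any fixed uniformly convex penalty that confines the growth rate to a bounded interval. The target consists of $N$ cells whose total mass is feasible with a margin. The cells are either observed through Gaussian noise, or smoothed by a sufficiently narrow Gaussian kernel and matched exactly. The algorithm computes the optimal cost, velocity and growth rate to error $\varepsilon$. Its running time is polynomial in the dimension, $N$, the data radius, and the inverses of $\varepsilon$, the noise level $\sigma\le1$, the kernel width, the margin and the smallest cell mass. The degree depends on the penalty. We first show that a superposition of radial potentials solves the problem up to an error $O(\sigma^2\log N)$ that does not depend on the dimension. A recursive rejection sampler then removes this error.

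## 1 Introduction

A time-resolved single-cell experiment yields separate populations at a few times, and the dynamics between them has to be inferred. A realistic model needs directed motion, random fluctuation and changes in cell number. Regularized unbalanced optimal transport (RUOT) combines all three in one variational problem, in which a penalty $\Psi$ expresses prior knowledge about growth (Baradat and Lavenant, 2021; Zhang et al., 2025).

When one ingredient is absent, the problem splits into pairs of cells. Without growth, the solution is a mixture of Brownian bridges. Without noise, it is a mixture of travelling Diracs. Ying et al. (2026a) observed that a travelling Dirac is a one-dimensional object for general $\Psi$, and built their solver SUDO on this fact. They left a rigorous treatment of the stochastic case open.

The obstacle is that noise and growth together make the targets interact. A diffusing cell has several possible destinations, and its optimal growth rate depends nonlinearly on all of them. The optimal potential therefore solves a Hamilton–Jacobi–Bellman (HJB) equation on $\mathbb R^n$ that the Cole–Hopf transform does not linearize. To our knowledge, no algorithm for RUOT with a general penalty has been shown to run in time polynomial in $n$.

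We show that the interaction is only logarithmically strong. With a single target cell the potential is radial, so it can be computed in one space variable. If growth rates are bounded, the sum of these $N$ solutions differs from the true solution, after exponentiation, by a factor polynomial in $N$. A polynomial factor is within reach of rejection sampling. The rejection rate depends on the unknown solution, so the sampler has to call itself. We arrange these calls so that their total number is also polynomial.

Our results assume a uniformly convex penalty with rates in $[-G,G]$, and $N$ target cells whose total mass is feasible with a margin.

- We give a randomized polynomial-time algorithm for the optimal cost, velocity and growth rate (Theorem 3.1). It covers targets observed through Gaussian noise, and exact matching of a narrow kernel estimate of the target.
- We derive a stochastic counterpart of the static problem in SUDO. For noisy observations, its value is within $\sigma^2(e^G-1)\log N$ of the optimum, and its fields have squared error at most twice that (Theorem 4.4). Neither bound involves the dimension or the diameter of the data.
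- We construct a recursive rejection sampler for the HJB equation with polynomial expected cost (Theorem 5.2). The penalty need not come from a branching process.

## 2 Related works

### 2.1 Unbalanced Transport with Diffusion

Chizat et al. (2018) established static semi-coupling forms of deterministic unbalanced transport. Baradat and Lavenant (2021) related RUOT to branching Brownian motion and proved its duality with the HJB equation. They described obstructions to a Sinkhorn algorithm and solved a grid discretization instead. Cao et al. (2026) proved duality and existence for transport by branching diffusions. Our Theorem 4.2 is a version of this duality for finitely many targets, with the quantitative bounds that an algorithm needs.

### 2.2 Neural and Simulation-free Solvers

DeepRUOT (Zhang et al., 2025) and VarRUOT (Sun et al., 2025) optimize networks through simulated trajectories. Flow matching solves the balanced stochastic problem (Tong et al., 2024) and the deterministic unbalanced problem (Peng et al., 2026; Ying et al., 2026a). USB (Ying et al., 2026b) treats noise and growth together, but substitutes the Wasserstein–Fisher–Rao (WFR) semi-coupling for that of RUOT. The review of Ying et al. (2026c) classifies it as a heuristic approximation. Elysium (Wang et al., 2026) is exact for a killed Brownian reference, where an added cemetery state reduces the problem to a classical bridge.

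### 2.3 Monte Carlo Methods for Nonlinear Equations

Multilevel Picard methods avoid the curse of dimensionality for semilinear heat equations (Hutzenthaler et al., 2020), and a recent variant treats gradient-dependent terms (arXiv:2612.44687). The standard bounds concern absolute error and grow at least exponentially with the Lipschitz constant of the nonlinearity. Here we need relative error on an exponentially small solution, and that constant grows with both $n$ and $1/\sigma$.

Our sampler combines several known ideas:

- branching and voting representations of nonlinear equations (McKean, 1975; An et al., 2023);
- rejection of diffusion paths (Beskos and Roberts, 2005);
- Bernoulli factories based on telescoping sums and reverse martingales (Nacu and Peres, 2005; Łatuszyński et al., 2011);
- Huber's (2017) estimator of a success probability, whose relative error has a known law.

Superposing elementary HJB solutions is the idea behind max-plus methods for deterministic control (Fleming and McEneaney, 2000). What we add is the dimension-free superposition bound with noise, and a recursion whose cost is polynomial under that bound.

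## 3 Preliminaries

**RUOT.** For $\sigma\in(0,1]$ and finite measures $\mu_0,\nu$ on $\mathbb R^n$, let

$$
\begin{aligned}
&\mathrm{RUOT}(\mu_0,\nu)=\inf\mathcal A,\qquad \mathcal A=\int_0^1\!\!\int\tfrac12\big(|u|^2+\Psi(g)\big)\,d\rho_t\,dt,\\
&\text{s.t.}\quad \partial_t\rho+\nabla\!\cdot(\rho u)=\tfrac{\sigma^2}{2}\Delta\rho+g\rho,\qquad \rho_0=\mu_0,\quad\rho_1=\nu .
\end{aligned}\tag{1}
$$

A *flow* is a triple $(\rho,u,g)$ of finite action that solves the equation in distributions, with $\rho_t$ narrowly continuous and $\rho_0=\mu_0$.

**Growth Penalty.** We make the following assumption throughout.

> **(A1)** $\Psi$ is continuous on $[g_-,g_+]\subset[-G,G]$ and infinite elsewhere. The function $\Psi(g)-\kappa g^2/2$ is convex for some $\kappa>0$, and $\min\Psi=\Psi(g_0)=0$.

The WFR, only-growth, only-death and no-preference penalties in Ying et al. (2026a) all satisfy (A1) once they are restricted to a bounded interval containing their preferred rate. The restriction says that cells cannot divide or die arbitrarily fast.

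**Snapshots.** The data satisfy a second assumption.

> **(A2)** $\mu_0$ is a probability measure that can be sampled, with $\int|x|^4d\mu_0\le R^4$. The target cells $y_1,\dots,y_N$ satisfy $|y_j|\le R$ and are at mutual distance at least $d_{\min}>0$. Their masses $b_j\ge b_{\min}>0$ have sum $B$, with $g_-+\theta\le\log B\le g_+-\theta$ for some $\theta\in(0,1]$.

No flow can reach mass $B$ unless $\log B\in[g_-,g_+]$, so $\theta$ is a feasibility margin.

Let $p_s$ be the density of $\mathcal N(0,sI)$, and fix a width $s\in(0,1]$. We consider two ways of imposing the target. The first is (1) with the kernel estimate

$$\nu_s=\sum_jb_j\,\mathcal N(y_j,\sigma^2sI).$$

The second treats each $y_j$ as a noisy measurement. It minimizes over flows and over measurable *assignments* $\pi(x)$, which are probability vectors in $\mathbb R^N$:

$$
\mathrm{OBS}_s=\inf\{\mathcal A+\mathcal C_s\},\qquad
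\mathcal C_s=\sigma^2\sum_j\int\pi_j\log\frac{\pi_j}{p_s((x-y_j)/\sigma)}\,d\rho_1,\qquad\text{s.t. }\int\pi_j\,d\rho_1=b_j .\tag{2}
$$

The term $\mathcal C_s$ is the usual entropic transport fit for Gaussian measurement error (Rigollet and Weed, 2018).

**Error and Computation.** We compare fields $(\hat u,\hat g)$ with a flow through the flow matching loss

$$
\mathcal L=\int_0^1\!\!\int\Big(\tfrac12|\hat u-u|^2+\tfrac\kappa4|\hat g-g|^2\Big)d\rho_t\,dt .\tag{3}
$$

We work in real arithmetic. Elementary functions, uniform and Gaussian variables, samples of $\mu_0$, and evaluations of the scalar Legendre transform $\Psi^*$ and its derivative have unit cost.

**Theorem 3.1.** *Fix $\Psi$ satisfying (A1). There is a randomized algorithm that takes data satisfying (A2) and $\sigma,s,\varepsilon,\delta\in(0,1]$, and runs in time polynomial in*

$$n,\ N,\ R,\ 1/\sigma,\ 1/s,\ 1/\theta,\ 1/b_{\min},\ 1/\varepsilon,\ \log(1/\delta).$$

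*It returns a number $V$ and a vector in $\mathbb R^N$ that determines fields $(\hat u,\hat g)$. Let $\hat\rho$ be the flow that these fields generate from $\mu_0$. With probability at least $1-\delta$, the following statements hold.*

*(a) $|V-\mathrm{OBS}_s|\le\varepsilon$. Every competitor in (2) whose objective is close enough to the infimum, and in particular every minimizer, satisfies*

$$\mathcal L\le\varepsilon,\qquad \sup_t\|\hat\rho_t-\rho_t\|_{\rm TV}\le\varepsilon .$$

*(b) If $s\le s_0$, the same holds for $\mathrm{RUOT}(\mu_0,\nu_s)$, with $V$ replaced by $V-\frac12\sigma^2nB\log(2\pi es)$. Here $1/s_0$ is a polynomial in $n,N,R,1/\sigma,1/\theta,1/b_{\min},1/d_{\min}$ and $1/\varepsilon$.*

*Moreover, $\hat u$ and $\hat g$ can be evaluated at any $(t,x)$, to error $\varepsilon$ and with probability $1-\delta$, in time polynomial in $|x|$ and the parameters of the first list.*

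Appendix A.7 proves the theorem from the results of the next two sections.

**Rescaling.** From now on we measure lengths in units of $\sigma$ and divide all costs by $\sigma^2$. The noise level becomes $1$, and the running cost becomes $\frac12|u|^2+F(g)$ with $F=\Psi/(2\sigma^2)$. Put

$$H(z)=\sup_g\,\{gz-F(g)\},\qquad K=2\sigma^2/\kappa .$$

Then $H$ is convex, $H(0)=0$, $|H'|\le G$, and $H'$ is $K$-Lipschitz. Strong convexity of $F$ gives

$$F(g)+H(z)-gz\ge\frac{|g-H'(z)|^2}{2K},\tag{4}$$

and the left side vanishes at $g=H'(z)$. The weight $\kappa/4$ in (3) becomes $1/(2K)$.

We write $C$ for constants that depend only on $\Psi$. We write $\Lambda_0$ for quantities polynomial in $n,N,R,1/\sigma,1/\theta,1/b_{\min}$, and $\Lambda$ when $1/s$ is also allowed. All three may change from line to line.

## 4 Radial Potentials and Static Form

Each vector $v\in\mathbb R^N$ defines a potential $z_\tau$, where $\tau=1-t$ is the remaining time:

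$$
\partial_\tau z=\tfrac12\Delta z+\tfrac12|\nabla z|^2+H(z),\qquad z_0(x)=\log\sum_je^{v_j}p_s(x-y_j).\tag{5}
$$

We construct it by alternating a diffusion step and a growth step, with $h\le\min\{1,1/(2G)\}$:

$$
D_hz=\log(p_h*e^z),\qquad \Gamma_hz=z+hH(z),\qquad S_h=\Gamma_hD_h,\qquad Z_k=S_h^kz_0 .\tag{6}
$$

Set $A=2e^G\big(1+|v|_\infty+\log N+n\log(1/s)\big)$.

**Proposition 4.1.** *As $h=2^{-l}\to0$, the scheme (6) converges to a classical solution of (5) on $0<\tau\le1$, continuous up to $\tau=0$. Write $Y=A-z_\tau$.*

*(i) We have $\max\{1,|z_\tau|\}\le Y\le C\big(A+n+\frac{(|x|+R)^2}{s+\tau}\big)$ and $|\nabla z_\tau|^2+\|\nabla^2z_\tau\|\le CY/s$.*

*(ii) The function $v\mapsto z_\tau(x)$ is convex and $C^{1,1}$. Its first and second derivatives in any direction $e$ with $|e|_\infty\le1$ are bounded by $C$.*

*(iii) If $h=2^{-l}\le1/\Lambda$, $kh\le1$ and $|\tau-kh|\le h$, then $|Z_k-z_\tau|\le\Lambda\sqrt h\,Y$.*

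See Appendix A.1. We define the fields and the dual objective associated with $v$ by

$$
u^v=\nabla z_{1-t},\qquad g^v=H'(z_{1-t}),\qquad J(v)=b\cdot v-\int z_1\,d\mu_0 .\tag{7}
$$

The drift $u^v$ is locally Lipschitz with linear growth. It therefore generates a flow $\rho^v$: run $dX=u^vdt+dW$ from $\mu_0$ and weight each path by $\exp\int g^v$. For any flow, let $\mathcal L_v$ denote the loss (3) of $(u^v,g^v)$.

**Theorem 4.2.** *Assume (A1) and (A2).*

*(i) Every competitor in (2) satisfies $\mathcal A+\mathcal C_s\ge J(v)+\mathcal L_v$ for all $v$.*

*(ii) $\mathrm{OBS}_s=\max J$. Every maximizer $v$ has $|v|_\infty\le\Lambda_0\log(2/s)$, and its flow $\rho^v$ is optimal.*

*(iii) Every flow satisfies $\sup_t\|\rho_t-\rho^v_t\|_{\rm TV}\le C(\sqrt{\mathcal L_v}+\mathcal L_v)$.*

For narrow kernels, the two ways of imposing the target agree up to the constant $c_s=\frac12nB\log(2\pi es)$.

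**Theorem 4.3.** *Assume (A1) and (A2). Every flow ending at $\nu_s$ has an admissible assignment with $\mathcal C_s\le c_s$. If $s\le1/\Lambda_0$, then*

$$0\le\mathrm{RUOT}(\mu_0,\nu_s)+c_s-\mathrm{OBS}_s\le\Lambda_0(1+1/d_{\min})\sqrt s\,\log(2/s).$$

These two theorems are proved in Appendices A.2 and A.3. They reduce both problems to a concave maximization in $N$ variables. The remaining difficulty is to evaluate $z$.

Let $\zeta^j_\tau$ solve (5) with the single target $j$, so that $\zeta^j_0=v_j+\log p_s(\cdot-y_j)$. This function depends on $x$ only through $|x-y_j|$, and it plays the role of the travelling Dirac. Define the superpositions

$$
\bar z_\tau=\log\sum_je^{\zeta^j_\tau},\qquad \bar Z_k=\log\sum_je^{Z^j_k}\ \text{ with }Z^j_k=S_h^k\zeta_0^j,\qquad \bar J(v)=b\cdot v-\int\bar z_1\,d\mu_0 .\tag{8}
$$

**Theorem 4.4.** *Assume (A1) and (A2). For all $v$ and $x$, and for times up to $1$,*

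$$|\bar Z_{k+1}-S_h\bar Z_k|\le hG\log N,\qquad |Z_k-\bar Z_k|,\ |z_\tau-\bar z_\tau|\le(e^G-1)\log N .$$

*Consequently, $|\max\bar J-\mathrm{OBS}_s|\le(e^G-1)\log N$. At a maximizer of $\bar J$, the fields $(\nabla\bar z_{1-t},H'(\bar z_{1-t}))$ have loss at most $2(e^G-1)\log N$ against any minimizer of (2).*

Appendix A.4 contains the proof. In the original units, the last two bounds are multiplied by $\sigma^2$.

To see the relation with SUDO, let $\mu_0=\sum_ia_i\delta_{x_i}$. Let $f_d$ be the Legendre transform of $v_j\mapsto\zeta^j_1(x)$ at distance $|x-y_j|=d$. The variational formula for log-sum-exp and the minimax theorem give

$$
\max\bar J=\min_{\gamma_0,\gamma_1\ge0}\ \sum_{i,j}\gamma_0^{ij}\Big[f_{|x_i-y_j|}\Big(\frac{\gamma_1^{ij}}{\gamma_0^{ij}}\Big)+\log\frac{\gamma_0^{ij}}{a_i}\Big],\qquad \sum_j\gamma_0^{ij}=a_i,\quad\sum_i\gamma_1^{ij}=b_j .
$$

This is an entropic semi-coupling problem whose cost depends only on a distance and a mass ratio. We do not use this form below.

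## 5 Polynomial-Time Solution of the RUOT Problem

The error in Theorem 4.4 is fixed once $\sigma$ and $N$ are fixed. To reach arbitrary accuracy we use three stages: computing the radial potentials, correcting their superposition, and maximizing the dual objective.

### 5.1 Computing the Radial Potentials

Define the Markov kernel

$$Q_k(x,dX)=\exp\big(\bar Z_k(X)-D_h\bar Z_k(x)\big)\,p_h(X-x)\,dX .$$

It chooses a target cell and then takes one step guided by the radial potential of that cell.

**Proposition 5.1.** *For $kh\le1$ and $\eta\in(0,1)$, one can compute $\bar Z_k(x)$ and $D_h\bar Z_k(x)$ to error $\eta$, and sample $Q_k(x,\cdot)$ to total variation error $\eta$. The time is polynomial in $n,N,R,|x|,|v|_\infty,1/s,1/h,1/\eta$. The sample satisfies $|X|\le|x|+2R+C\sqrt{n/(h\eta)}$.*

All the integrals involved are two-dimensional; see Appendix A.5.

### 5.2 Correcting the Superposition by Recursive Rejection

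Fix an integer $M\ge1$, and put

$$
\lambda=1+\log M,\qquad L=G(e^G\log N+\lambda),\qquad r_k=\exp(Z_k-\bar Z_k-Lkh).\tag{9}
$$

Computing $Z_k(x)$ amounts to computing $r_k(x)$. For given $k$ and $x$, abbreviate

$$a=D_hZ_k(x),\quad\bar a=D_h\bar Z_k(x),\quad c=L+\frac{\bar Z_{k+1}(x)-\bar a}{h},\quad q=\int r_k\,dQ_k(x,\cdot).$$

The numbers $\bar a$ and $c$ are available from Proposition 5.1. The definitions give

$$a=\bar a+Lkh+\log q,\qquad r_{k+1}(x)=q\,e^{-h(c-H(a))}.\tag{10}$$

Theorem 4.4 gives $|c-L-H(\bar a)|\le G\log N$ and $|a-\bar a|\le(e^G-1)\log N$. Hence

$$G\lambda\le c-H(a)\le2L-G\lambda .\tag{11}$$

Since $r_0=1$, it follows that $e^{-2L}\le r_k\le1$. Thus $r_k$ is the survival probability of a path that follows the kernels $Q_k$ and is rejected at rate $c-H(a)$.

This rate depends on the unknown probability $q$, which we estimate by recursion. Below, a *toss* draws $X\sim Q_k(x,\cdot)$ and calls $\mathrm{Coin}(k,X)$ with fresh randomness. It succeeds if that call returns $1$. We write $\mathrm{dg}$ for the digamma function.

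> **Algorithm 1.** $\mathrm{Coin}(0,x)$ returns $1$. $\mathrm{Coin}(k+1,x)$ proceeds as follows.
>
> 1. Make one toss. If it fails, return $0$.
> 2. Select test $m=0$ with probability $2Lh$, and test $m\in\{1,\dots,M-1\}$ with probability $Kh/(2m^2)$. If no test is selected, return $1$.
> 3. Make new tosses until $m+1$ of them succeed. Give each new toss an independent $\mathrm{Exp}(1)$ duration, and let $t_{m+1}$ be the total duration. Set $\ell=\bar a+Lkh-\log t_{m+1}+\mathrm{dg}(m+1)$.
> 4. If $m=0$, reject with probability $(c-H(\ell))/(2L)$, clipped to $[0,1]$.
> 5. If $m\ge1$, draw $\xi>0$ with density $(\xi-1)^2e^{-\xi}$ and set $w=(\xi-1)/m$. Reject with probability $2\big(H(\ell+w)-H(\ell)-wH'(\ell)\big)/(Kw^2)$.
> 6. Return $0$ after a rejection, and $1$ otherwise.

**Theorem 5.2.** *Assume (A1) and $h(2L+K)\le\frac12$. Suppose also that*

$$\varepsilon_0:=e^G\big((3G+K)/M+h(2L+K)^2\big)\le1 .$$

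*Run Algorithm 1 with exact radial quantities. For every $x$ and every $k\le1/h$, the probability $\tilde r_k(x)$ that $\mathrm{Coin}(k,x)$ returns $1$ satisfies*

$$|\log\tilde r_k(x)-\log r_k(x)|\le\varepsilon_0 .$$

*The expected total number of calls is at most $(k+1)\,N^{2Ge^G}(eM)^{2G+K}$.*

The proof is in Appendix A.6. The cost is polynomial because of a cancellation. A test needs a number of tosses proportional to $1/q$, but it is reached only after a success, which has probability $q$. The calls therefore branch at rate $O(\log N+\log M)$, however small $q$ is.

### 5.3 Solving the Dual Problem

Repeated calls to Algorithm 1 estimate $z_\tau(x)$ to any inverse-polynomial accuracy. Averaging over samples of $\mu_0$ gives $J(v)$, and finite differences give $\nabla J(v)$. Projected gradient ascent on the box from Theorem 4.2(ii) then finds a near-maximizer $v$. The output is this vector together with an estimate of $J(v)$, and the fields are those of (7).

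## 6 Conclusion

For uniformly convex penalties with bounded growth rates, RUOT to an empirical snapshot has no computational curse of dimensionality. The reduction to one-dimensional problems that underlies SUDO survives the addition of noise up to an error $O(\sigma^2\log N)$, and this error can be removed in polynomial time.

The result has three limitations. The degree of the polynomial grows like $Ge^G$, so unbounded rates, including the uncapped WFR penalty, are not covered. Exact matching of the target is proved only for narrow kernels, while wider kernels are covered through the observation model (2). Finally, Theorem 3.1 is a complexity result with large exponents, and we report no experiments. The static problem of Theorem 4.4 is the part most likely to be practical as it stands.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

Call $z$ an *iterate* if it is obtained from $z_0$ by steps $D_h$ and $\Gamma_h$, in any order and with varying admissible $h$, where each kind of step has total duration at most $1$. Write $Y=A-z$.

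Both steps preserve order. The step $D_h$ preserves a positive upper bound, and $\Gamma_h$ multiplies it by at most $1+hG$. Every iterate therefore satisfies $z\le A/2$, and so $Y\ge\max\{1,|z|\}$.

**Step 1: stability.** We use the metric of Thompson (1963),

$$d(z,\tilde z)=\sup_x\Big|\log\frac{A-z}{A-\tilde z}\Big| .$$

The step $D_h$ acts by $Y\mapsto-\log(p_h*e^{-Y})$. This map is monotone. By Jensen's inequality, the image of $\beta Y$ is at most $\beta$ times the image of $Y$ when $\beta\ge1$. So $D_h$ is nonexpansive for $d$.

The step $\Gamma_h$ acts by $f(Y)=Y-hH(A-Y)$. For $Y\ge A/2$ we have

$$|f(Y)/Y-1|\le hG,\qquad 0\le \frac{Yf'(Y)}{f(Y)}\le\frac{1+hG}{1-hG}.$$

Since $hG\le\frac12$, it follows that

$$d(\Gamma_hz,z)\le2Gh,\qquad d(\Gamma_hz,\Gamma_h\tilde z)\le e^{3Gh}d(z,\tilde z).\tag{12}$$

In particular, an iterate with total diffusion time $\tau$ is within distance $2G$ of

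$$D_\tau z_0=\log\sum_je^{v_j}p_{s+\tau}(\cdot-y_j).$$

This gives the upper bound on $Y$ in (i) for all iterates.

**Step 2: derivatives.** We may take $H$ smooth in this step, because the bounds depend only on $G$ and $K$ and survive uniform approximation of $H$.

We have $\nabla^2z_0\ge-I/s$. By Hölder's inequality, $D_h$ preserves such a lower bound. The map $z\mapsto z+hH(z)$ is convex and increasing with slope at most $1+hG$. Hence every iterate satisfies $\nabla^2z\ge-\alpha I$ with $\alpha=e^G/s$. The same reasoning shows that iterates are convex in $v$.

From $A\ge z(x+\nabla z(x)/\alpha)\ge z(x)+|\nabla z(x)|^2/(2\alpha)$ we obtain

$$|\nabla z|^2\le2\alpha Y.\tag{13}$$

Equivalently, $\sqrt Y$ is $\sqrt{\alpha/2}$-Lipschitz.

Let $Q^z$ be the probability measure proportional to $e^{z(X)}p_h(X-x)dX$. Then

$$0\le\mathrm{KL}\big(Q^z\,|\,\mathcal N(x,hI)\big)=\mathbb E_{Q^z}z-D_hz(x).\tag{14}$$

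Let a prime denote differentiation in a fixed direction of $x$ or of $v$, and put $\Xi=z''+z'^2=(e^z)''/e^z$. The step $D_h$ replaces $z'$ and $\Xi$ by their means under $Q^z$. With $\beta=1+hH'(z)$, the step $\Gamma_h$ replaces $z'$ by $\beta z'$, and replaces $\Xi$ by

$$\beta\,\Xi+\big(\beta^2-\beta+hH''(z)\big)z'^2\le\beta\,\Xi+h(2G+K)z'^2 .\tag{15}$$

For a direction $e$ of $v$ with $|e|_\infty\le1$, we have $|z'|\le1$ and $\Xi\le1$ initially. So $|z'|\le e^G$ and $\Xi\le C$ for all iterates, which is (ii).

For a unit direction of $x$, put $\pi^v_j=e^{v_j-z_0}p_s(x-y_j)$. The identity

$$z_0=\sum_j\pi_j^v\big(v_j+\log p_s(x-y_j)-\log\pi^v_j\big)$$

gives $\sum_j\pi^v_j|x-y_j|^2\le2sY$. Thus initially

$$\Xi\le s^{-2}\sum_j\pi_j^v|x-y_j|^2\le2Y/s .$$

By (14), $D_h$ preserves any bound $\Xi\le\gamma Y$ with $\gamma\ge0$. By (13) and (15), $\Gamma_h$ replaces $\gamma$ by at most $e^{3Gh}\gamma+C\alpha h$. Hence $\Xi\le CY/s$. This completes (i) for iterates.

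**Step 3: consistency.** By (14), Jensen's inequality and (13),

$$\mathrm{KL}\big(Q^z\,|\,\mathcal N(x,hI)\big)\le A-D_hz(x)\le(p_h*Y)(x)\le2Y(x)+\alpha nh .$$

The entropy inequality, applied to $|X-x|^2/(4h)$, gives

$$\mathbb E_{Q^z}|X-x|^2\le4h\big(2Y(x)+\alpha nh+n\big).$$

Using (13) again, we get

$$\mathbb E|z(X)-z(x)|\le\Lambda\sqrt h\,Y(x)\tag{16}$$

for $X\sim Q^z$, and also for $X\sim\mathcal N(x,hI)$. Since $p_h*z\le D_hz\le\mathbb E_{Q^z}z$, we obtain $|D_hz-z|\le\Lambda\sqrt h\,Y$.

Next, $D_h\Gamma_hz-D_hz=\log\mathbb E_{Q^z}e^{hH(z)}$. By Jensen's inequality, this lies between $h\,\mathbb E_{Q^z}H(z)$ and $h\,\mathbb E_{Q^{\Gamma_hz}}H(z)$. Apply (16) to $z$ and to $\Gamma_hz$, noting that $z\mapsto z+hH(z)$ has slope at least $\frac12$. We find that $D_h\Gamma_hz$ and $\Gamma_hD_hz$ both equal

$$D_hz+hH(z)+O(\Lambda h^{3/2}Y).$$

Also $D_hD_h=D_{2h}$ and $|\Gamma_h\Gamma_hz-\Gamma_{2h}z|\le G^2h^2Y$. For $h\le1/\Lambda$, each step changes $Y$ by at most a factor of two. Therefore

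$$d(S_h^2z,S_{2h}z)\le\Lambda h^{3/2}.$$

**Step 4: the limit.** Replace the steps one at a time and use (12). This gives $d(S_h^{2k}z_0,S_{2h}^kz_0)\le\Lambda\sqrt h$ for $2kh\le1$. The scheme therefore converges at dyadic times, with $d(Z_k,z_{kh})\le\Lambda\sqrt h$.

By (12) and the bound on $D_hz-z$, we have $d(z_{\tau+\eta},z_\tau)\le\Lambda\sqrt\eta$ for $\eta\le1/\Lambda$. So the limit extends to all $\tau\in[0,1]$ and satisfies (iii). The bounds (i) and (ii) pass to the limit.

It remains to identify the equation. Put $\psi_k=e^{Z_k}$ and $f(\psi)=\psi H(\log\psi)$. Uniformly in $x$,

$$\psi_{k+1}=p_h*\psi_k+hf(p_h*\psi_k)+O(h^2).$$

Convergence in $d$ implies uniform convergence of the exponentials. So $\psi=e^z$ satisfies Duhamel's formula for $\partial_\tau\psi=\frac12\Delta\psi+f(\psi)$. The source is bounded and locally Hölder continuous, hence $\psi$ is a classical solution. Taking logarithms gives (5). $\square$

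### A.2 Proof of Theorem 4.2

For use in A.3, we prove (i) and (ii) on any horizon $T\in[\frac12,1]$, assuming only that

$$T^{-1}\log B\in[g_-+\theta/2,\ g_+-\theta/2].$$

Write $\Phi(v)=\int z_T\,d\mu_0$, so that $J=b\cdot v-\Phi$.

**Part (i).** Every flow has mass at most $e^{Gt}$ and bounded second moments. This follows by testing with cut-off versions of $1$ and $|x|^2$ and applying Gronwall's lemma. By Proposition 4.1(i), the same cut-off allows us to test with $\varphi=z_{T-t}$. Using (5), we obtain

$$
\mathcal A=\int z_0\,d\rho_T-\Phi(v)+\iint\Big(\tfrac12|u-\nabla\varphi|^2+F(g)+H(\varphi)-g\varphi\Big)d\rho_t\,dt .\tag{17}
$$

With $\pi^v$ as in A.1, we also have

$$\mathcal C_s=b\cdot v-\int z_0\,d\rho_T+\int\mathrm{KL}(\pi\,|\,\pi^v)\,d\rho_T .\tag{18}$$

Adding these identities and using (4) proves (i).

**Two constructions.** The first is an assignment. Suppose that a flow ends at $\sum_jb_j\mathcal N(y_j,sI)$. Then $\pi_j\propto b_jp_s(x-y_j)$ is admissible. Since $\log\pi_j\le0$, it satisfies

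$$\mathcal C_s\le\tfrac12nB\log(2\pi es).\tag{19}$$

The second is a steering flow. We use the following result of Föllmer (1985). If $\mathrm{KL}(\nu\,|\,\mathcal N(x,\eta I))$ is finite, there is an adapted drift that takes Brownian motion from $x$ to the law $\nu$ in time $\eta$, with $\mathbb E\int\frac12|u|^2dt$ equal to this relative entropy.

Given a measure $\rho$ and an assignment $\pi$, apply this from each $x$ with $\nu=\sum_j\pi_j(x)\mathcal N(y_j,sI)$. Let the mass grow at a constant admissible rate $g$. Replace the drift by its conditional mean given the current position, which keeps the marginals and does not increase the energy. The resulting flow starts at $\rho$ and ends at $e^{g\eta}\sum_j(\int\pi_jd\rho)\,\mathcal N(y_j,sI)$. Its kinetic energy is at most $e^{G\eta}\mathcal K$, where

$$\mathcal K=\int\mathrm{KL}\Big(\sum_j\pi_j(x)\mathcal N(y_j,sI)\,\Big|\,\mathcal N(x,\eta I)\Big)d\rho(x).\tag{20}$$

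**Part (ii).** Put $\theta'=1-e^{-\theta/4}$. Given $v$, let $b'_j=b_j(1+\theta'\operatorname{sign}v_j)$, with sum $B'$. The constant rate $T^{-1}\log B'$ lies in $[g_-,g_+]$.

Steer $\mu_0$ for time $T$ at this rate, with $\pi=b'/B'$. By (19), convexity of relative entropy and its formula for Gaussians, we get a competitor for the masses $b'$ with objective at most $\Lambda_0\log(2/s)$. Part (i), applied to $b'$, gives

$$J(v)\le\Lambda_0\log(2/s)-\theta'b_{\min}|v|_1 .$$

The bound $z\le A$ gives $J(0)\ge-\Lambda_0\log(2/s)$. So $J$ attains its maximum, and all maximizers satisfy the stated bound.

Now take the flow $\rho^v$ with the assignment $\pi^v$, and let $b^v_j=\int\pi^v_jd\rho^v_T$. The last terms of (17) and (18) vanish, so its objective equals $b^v\cdot v-\Phi(v)$. By part (i), this is at least $b^v\cdot v'-\Phi(v')$ for every $v'$. Hence $b^v$ is a subgradient of $\Phi$ at $v$.

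By Proposition 4.1(ii), $\Phi$ is differentiable, so $b^v=\nabla\Phi(v)$. At a maximizer of $J$ this equals $b$. The flow $\rho^v$ is then admissible and has objective $J(v)$, which proves (ii).

**Part (iii).** Fix $t_1\in(0,1]$ and a smooth compactly supported $f$ with $|f|\le1$. Along the diffusion with drift $u^v$, put

$$\Theta(t,x)=\mathbb E\Big[f(X_{t_1})\,e^{\int_t^{t_1}g^v}\,\Big|\,X_t=x\Big].$$

Then $|\Theta|\le e^G$. The coefficients are locally Hölder continuous, so $\Theta$ is a classical solution of

$$\partial_t\Theta+\tfrac12\Delta\Theta+u^v\cdot\nabla\Theta+g^v\Theta=0 .$$

It follows that

$$\big(\partial_t+\tfrac12\Delta+u\cdot\nabla+g\big)\Theta^2=|\nabla\Theta|^2+2\Theta\,(u-u^v)\cdot\nabla\Theta+(g-2g^v)\Theta^2 .$$

Test the flow with $\chi^2\Theta^2$, where $\chi$ is a cut-off. Absorb the cross terms by Young's inequality and let $\chi\uparrow1$. This gives $\iint|\nabla\Theta|^2d\rho_tdt\le C(1+\mathcal L_v)$.

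Testing with $\Theta$ now gives

$$\int f\,d(\rho_{t_1}-\rho^v_{t_1})=\int_0^{t_1}\!\!\int\big((u-u^v)\cdot\nabla\Theta+(g-g^v)\Theta\big)d\rho_t\,dt .$$

The Cauchy–Schwarz inequality proves (iii). $\square$

### A.3 Proof of Theorem 4.3

The first statement and the lower bound follow from (19). For the upper bound, we follow an optimal flow of (2) until shortly before time $1$, and then steer it to $\nu_s$. In this proof, $\Lambda_1$ stands for $\Lambda_0\log(2/s)$.

**Step 1: the first part of the flow.** Let $\eta$ be the power of two with $\sqrt s\le\eta<2\sqrt s$. Since $s\le1/\Lambda_0$, we may assume that $\eta\le\frac14$ and $8G\eta\le\theta$.

Consider (2) with horizon $T=1-\eta$, width $s'=s+\eta$, and masses $b'=e^{-g_0\eta}b$ with sum $B'$. Since $|T^{-1}\log B'-\log B|\le4G\eta$, the results of A.2 apply. Let $P'$ be the value, $(\rho,\pi)$ an optimal pair, and $v$ a dual maximizer. Then $|v|_\infty\le\Lambda_1$.

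Let $z$ and $\tilde z$ be the potentials of this $v$ for the widths $s$ and $s'$. We use the same constant $A\le\Lambda_1$ for both. Since $\tilde z_0=D_\eta z_0$, the bounds (12) give

$$d(z_\eta,\tilde z_0)\le2G\eta,\qquad d(z_1,\tilde z_T)\le2G\eta\, e^{3G}.$$

By Proposition 4.1(i), $\int|z_1-\tilde z_T|\,d\mu_0\le\eta\Lambda_1$. Therefore

$$P'=b'\cdot v-\int\tilde z_T\,d\mu_0\le J(v)+\eta\Lambda_1\le\mathrm{OBS}_s+\eta\Lambda_1,\qquad|P'|\le\Lambda_1 .\tag{21}$$

The action is nonnegative, so $\mathcal C_{s'}\le P'$. Since $\sum_j\pi_j\log\pi_j\ge-\log N$, it follows that

$$m_2:=\sum_j\int\pi_j\frac{|x-y_j|^2}{2s'}\,d\rho_T\le\Lambda_1 .$$

**Step 2: steering.** Continue from $\rho_T$ for time $\eta$ with the steering flow, using the assignment $\pi$ and the rate $g_0$. This flow ends exactly at $\nu_s$ and pays no growth penalty.

To estimate (20), fix $x$. Draw an index $I$ with law $\pi(x)$, and then draw $X\sim\mathcal N(y_I,s\,\mathrm{Id})$. The differential entropy of $X$ is

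$$\tfrac n2\log(2\pi es)-\sum_j\pi_j\log\pi_j-\mathrm{Ent}(I\,|\,X).$$

The target cell nearest to $X$ differs from $y_I$ with probability at most $4ns/d_{\min}^2$. Fano's inequality then gives

$$\mathrm{Ent}(I\,|\,X)\le2(2+\log N)\sqrt{ns}/d_{\min}.$$

The cross entropy is

$$-\mathbb E\log p_\eta(X-x)=\tfrac n2\log(2\pi\eta)+\sum_j\pi_j\frac{|x-y_j|^2+ns}{2\eta}.$$

Using $\eta\le s'$ and $1/\eta=(1+s/\eta)/s'$, we obtain

$$
\mathcal K+\tfrac12nB'\log(2\pi es)\le\mathcal C_{s'}+\frac s\eta\Big(m_2+\frac{nB'}2\Big)+2B'(2+\log N)\frac{\sqrt{ns}}{d_{\min}} .
$$

In particular, $\mathcal K\le\Lambda_1(1+1/d_{\min})$.

The action of the whole flow is at most $P'-\mathcal C_{s'}+e^{G\eta}\mathcal K$. The quantities $e^{G\eta}-1$, $|B-B'|$ and $s/\eta$ are all $O(\sqrt s)$. So the action plus $c_s$ is at most $P'+\Lambda_1(1+1/d_{\min})\sqrt s$. Together with (21), this proves the upper bound. $\square$

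### A.4 Proof of Theorem 4.4

The diffusion step is linear in $e^z$, so $D_h\bar Z_k=\log\sum_je^{D_hZ^j_k}$. The numbers

$$w_j=\exp(D_hZ^j_k-D_h\bar Z_k)$$

therefore sum to one, and

$$\bar Z_{k+1}-S_h\bar Z_k=\log\sum_jw_j\exp\Big(h\big[H(D_hZ_k^j)-H(D_h\bar Z_k)\big]\Big).$$

The bracket has absolute value at most $G\log(1/w_j)$. Hence the sum lies between

$$\sum_jw_j^{1+hG}\ge N^{-hG}\qquad\text{and}\qquad\sum_jw_j^{1-hG}\le N^{hG}.$$

This proves the first bound.

The map $S_h$ is $(1+hG)$-Lipschitz in the supremum norm, and $Z_0=\bar Z_0$. By induction,

$$|Z_k-\bar Z_k|\le\big((1+hG)^k-1\big)\log N\le(e^G-1)\log N .$$

Letting $h\to0$ gives the bound on $z_\tau-\bar z_\tau$, and hence the same bound on $J-\bar J$. In particular, $\bar J$ attains its maximum. The bound on $\max\bar J$ follows from Theorem 4.2(ii).

For the fields, now put $w_j=e^{\zeta^j-\bar z}$. Summing the equations for $e^{\zeta^j}$ shows that $\bar z$ solves (5) with the additional term $\sum_jw_jH(\zeta^j)-H(\bar z)$. Its absolute value is at most

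$$G\sum_jw_j\log(1/w_j)\le G\log N .$$

Repeat (17) and (18) with $\bar z$ in place of $z$, for a minimizer of (2). The mass of $\rho_t$ is at most $e^{Gt}$, so

$$\mathcal L\le\mathrm{OBS}_s-\bar J(v)+G\log N\int_0^1e^{Gt}dt .$$

At a maximizer of $\bar J$, the right side is at most $2(e^G-1)\log N$. $\square$

### A.5 Proof of Proposition 5.1

Both steps in (6) preserve radial functions that are nonincreasing in the radius. So $Z^j_k(x)=f_k(|x-y_j|)$ with $f_k$ nonincreasing. By A.1, applied to a single target, $f_k$ has a polynomial Lipschitz constant on every interval of polynomial length. Put $\eta'=h\eta/C$ with $C$ large, and $U=\sqrt{n/\eta'}$.

**Truncation.** Let $\varrho=|x-y_j|$, and restrict the integral

$$\int e^{Z_k^j(X)}p_h(X-x)\,dX$$

to the ball $|X-y_j|\le\varrho+U$. The Gaussian mass outside this ball is at most $\eta'$. By monotonicity, the values of $e^{Z^j_k}$ outside the ball are no larger than those inside. The restriction therefore loses at most a fraction $2\eta'$ of the integral.

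**Quadrature.** Write $X=y_j+\alpha e+\beta\omega$. Here $e$ is a unit vector with $x-y_j=\varrho e$, $\beta\ge0$, and $\omega$ is a unit vector orthogonal to $e$. Up to an explicit constant, the integrand in $(\alpha,\beta)$ is

$$\beta^{n-2}\exp\Big(f_k\big(\sqrt{\alpha^2+\beta^2}\big)-\frac{(\alpha-\varrho)^2+\beta^2}{2h}\Big),$$

and $\omega$ is uniform. For $n=1$, the variables $\beta$ and $\omega$ are absent.

Cover the half-disc of radius $\varrho+U$ by a square grid so fine that the exponent varies by at most $\eta'$ on each cell. Polynomially many cells suffice. On each cell, freeze the exponent and integrate $\beta^{n-2}$ exactly.

This computes $D_hZ^j_k(x)$ with error $O(\eta')$, in addition to the error in the values of $f_k$. It also gives a sampler for the normalized integrand: choose a cell, a point in that cell, and $\omega$. The total variation error has the same order.

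**Tables.** Tabulate $f_0,f_1,\dots,f_k$ in turn on one-dimensional grids. The table at level $i$ covers the radii up to $|x|+R+(k+1-i)(U+2)$, which is enough to compute the next level. Each step multiplies the existing error by at most $1+hG$ and adds $O(\eta')$. The final error is at most $C\eta'/h$.

Finally, $Q_k(x,\cdot)$ is the mixture of the $N$ normalized integrands with the weights $w_j$ from the first part of A.4. The sampled point satisfies $|X|\le|x|+2R+U+1$. $\square$

### A.6 Proof of Theorem 5.2

The selection probabilities in step 2 sum to at most $h(2L+K)\le\frac12$. By induction, all calls terminate almost surely and $\tilde r_k\ge2^{-k}$. The rejection probability in step 5 lies in $[0,1]$, because $H$ is convex and $H'$ is $K$-Lipschitz.

Let $E_k=\sup_x|\log\tilde r_k-\log r_k|$, and assume inductively that $E_k\le1$. Fix $x$. A toss succeeds with probability $\tilde q=\int\tilde r_k\,dQ_k(x,\cdot)$. Put $\tilde a=\bar a+Lkh+\log\tilde q$. By (10), $|\tilde a-a|\le E_k$.

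**Step 1: the estimators.** In an infinite sequence of tosses with exponential durations, the success times $t_1<t_2<\cdots$ form a Poisson process of rate $\tilde q$. Put

$$\ell_m=\bar a+Lkh-\log t_m+\mathrm{dg}(m)=\tilde a-\log(\tilde qt_m)+\mathrm{dg}(m).$$

The variable $\tilde qt_m$ has the $\mathrm{Gamma}(m,1)$ law. Hence

$$\mathbb E\ell_m=\tilde a,\qquad\operatorname{Var}\ell_m=\sum_{i\ge m}i^{-2}\le\frac2m,\qquad\mathbb P(|\ell_1-\tilde a|>t)\le3e^{-t}.\tag{22}$$

The ratio $t_m/t_{m+1}$ is independent of $t_{m+1}$ and has the $\mathrm{Beta}(m,1)$ law. Since $\mathrm{dg}(m+1)=\mathrm{dg}(m)+1/m$, we can write

$$\ell_m=\ell_{m+1}+(\xi_0-1)/m,$$

where $\xi_0\sim\mathrm{Exp}(1)$ is independent of $\ell_{m+1}$.

**Step 2: the rejection rate.** Let $\beta_m$ be the probability of rejection given that test $m$ is selected. For $m\ge1$, the factor $(\xi-1)^2$ in the density of $\xi$ cancels the same factor in $w^2$. Also $\mathbb E(\xi_0-1)=0$. Therefore

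$$\frac K{2m^2}\,\beta_m=\mathbb E\Big[H(\ell_m)-H(\ell_{m+1})-\frac{\xi_0-1}{m}H'(\ell_{m+1})\Big]=\mathbb EH(\ell_m)-\mathbb EH(\ell_{m+1}).$$

For $m=0$, the number $2L\beta_0$ is the mean of $c-H(\ell_1)$ clipped to $[0,2L]$. By (11), clipping changes this variable by at most

$$G(|\ell_1-a|-\lambda)_+\le G(|\ell_1-\tilde a|-\log M)_+ .$$

By (22), the mean of the right side is at most $3G/M$.

We have $\tilde r_{k+1}(x)=\tilde q\,(1-h\beta)$, where

$$\beta=2L\beta_0+\sum_{m=1}^{M-1}\frac K{2m^2}\beta_m\in[0,2L+K].$$

The sum telescopes, so $|\beta-c+\mathbb EH(\ell_M)|\le3G/M$. By (22), $0\le\mathbb EH(\ell_M)-H(\tilde a)\le K/M$. Thus

$$|\beta-(c-H(\tilde a))|\le(3G+K)/M .$$

**Step 3: accuracy.** Compare with (10), using $|\log(1-h\beta)+h\beta|\le h^2\beta^2$. This gives

$$E_{k+1}\le(1+hG)E_k+h\big((3G+K)/M+h(2L+K)^2\big).$$

Since $E_0=0$, we get $E_{k+1}\le\varepsilon_0\le1$ whenever $(k+1)h\le1$. This closes the induction.

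**Step 4: cost.** Let $W_k$ be the supremum over $x$ of the expected number of calls made by $\mathrm{Coin}(k,x)$, including the call itself. Then $W_0=1$.

Test $m$ makes $(m+1)/\tilde q$ tosses on average. By Wald's identity, its expected cost is at most $(m+1)W_k/\tilde q$. Step 2 of the algorithm is reached with probability $\tilde q$. So

$$
W_{k+1}\le1+W_k+\tilde q\,h\Big(2L+\sum_{m=1}^{M-1}\frac{K(m+1)}{2m^2}\Big)\frac{W_k}{\tilde q}\le1+\big(1+h(2L+K\lambda)\big)W_k .
$$

Hence $W_k\le(k+1)e^{2L+K\lambda}=(k+1)N^{2Ge^G}(eM)^{2G+K}$. $\square$

### A.7 Proof of Theorem 3.1

Rescaling replaces $R$ by $R/\sigma$, and $K\le2/\kappa$. Since $\sigma\le1$, errors do not increase when we return to the original units. We may therefore work in the rescaled units.

**Step 1: evaluating the potential.** Let $v,\tau,x$ and an accuracy $\varepsilon_1\in(0,1)$ be given. Take $M=\lceil C/\varepsilon_1\rceil$. Choose a dyadic, inverse-polynomial $h$ such that Theorem 5.2 applies with $\varepsilon_0\le\varepsilon_1/4$, and such that the error in Proposition 4.1(iii) at $x$ is at most $\varepsilon_1/4$. Put $k=\lfloor\tau/h\rfloor$.

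We have $\tilde r_k(x)\ge e^{-2L-1}$. By Chebyshev's inequality, $O(e^{2L}\varepsilon_1^{-2})$ independent runs estimate $\log\tilde r_k(x)$ to error $\varepsilon_1/4$ with probability $0.9$. Adding $\bar Z_k(x)+Lkh$ gives an estimate of $z_\tau(x)$, by (9). The expected total number of calls is at most

$$W=C\,h^{-1}N^{4Ge^G}\varepsilon_1^{-2-4G-K}.$$

We abort after $20W$ calls, which happens with probability at most $0.05$.

Now replace the exact radial quantities by those of Proposition 5.1, with error $\eta$, and couple the two executions. As long as they agree, each new position can be coupled to agree with probability at least $1-\eta$. The error in $\ell$ is at most $\eta$, and the error in $c$ is at most $2\eta/h$.

The rejection probability in step 4 therefore changes by at most $C\eta/h$. The probability in step 5 is $(2/|w|)$-Lipschitz in $\ell$, and $\mathbb E|w|^{-1}\le M$. So the two executions disagree with probability at most $CW\eta(M+1/h)$. An inverse-polynomial $\eta\le\varepsilon_1/4$ makes this smaller than $0.05$.

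The recursion has depth at most $1/h$. By the last statement of Proposition 5.1, all visited points have polynomial norm. Each call therefore takes polynomial time. The variable $\xi$ in step 5 can be drawn by rejection from the density $\frac13(1+\xi^2)e^{-\xi}$, and we abort if the total number of proposals exceeds $CW$.

We have now estimated $z_\tau(x)$ to error $\varepsilon_1$ with probability at least $\frac34$. Taking the median of independent repetitions raises this to $1-\delta$ at an extra factor $O(\log(2/\delta))$ in cost.

Finite differences give $\nabla z_\tau(x)$, by the Hessian bound in Proposition 4.1(i). Since $H'$ is Lipschitz, we can evaluate both fields in (7). This proves the last statement of the theorem for every $v$ of polynomial size.

**Step 2: maximizing $J$.** By Theorem 4.2(ii), it is enough to search the box $|v|_\infty\le\Lambda_0\log(2/s)$.

On this box, $z_1$ has polynomial variance under $\mu_0$, by Proposition 4.1(i) and (A2). With high probability, polynomially many samples of $\mu_0$ all have polynomial norm, and we discard a trial in which this fails. Step 1, averaging and medians therefore estimate $J(v)$ to any inverse-polynomial accuracy. By Proposition 4.1(ii), finite differences do the same for $\nabla J(v)$.

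The function $J$ is concave, and its gradient is bounded by $C$. Let $D$ be the diameter of the box. After $m$ steps of projected gradient ascent with step size $D/\sqrt m$ and gradient errors at most $\varepsilon_2\le1$, the averaged iterate is suboptimal by at most $CD/\sqrt m+D\varepsilon_2$.

Take a union bound over the polynomially many evaluations. For any inverse-polynomial $\varepsilon'$, we obtain in polynomial time, with probability $1-\delta$, a vector $v$ and a number $V$ such that

$$J(v)\ge\mathrm{OBS}_s-\varepsilon',\qquad|V-\mathrm{OBS}_s|\le2\varepsilon' .$$

**Step 3: conclusion.** Take $(\hat u,\hat g)=(u^v,g^v)$ and $\varepsilon'=\varepsilon^2/C$, with $C$ large.

By Theorem 4.2(i), a competitor in (2) with objective at most $\mathrm{OBS}_s+2\varepsilon'$ has $\mathcal L_v\le3\varepsilon'$. Theorem 4.2(iii) gives the total variation bound. This proves (a).

For (b), choose an inverse-polynomial $s_0$ such that Theorem 4.3 applies, with error at most $\varepsilon'$, for all $s\le s_0$. Then

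$$|V-c_s-\mathrm{RUOT}(\mu_0,\nu_s)|\le3\varepsilon' .$$

Consider a flow ending at $\nu_s$ whose action is within $\varepsilon'$ of the infimum. With the assignment from Theorem 4.3, it is a competitor in (2) with objective at most $\mathrm{OBS}_s+2\varepsilon'$. The bounds just proved therefore apply to it. $\square$
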